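# Near-Optimal Privacy Purchase for High-Accuracy Crowdsensing in Any Norm: An Auction Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how much privacy an untrusted crowdsensing platform must buy in order to estimate a weighted average of its workers' data. The data lie in an arbitrary finite set $\mathcal X\subset\mathbb R^d$, the error is measured in an arbitrary norm, and each worker has a private unit cost and a private cap on her local differential privacy level. We determine the minimum privacy cost over all interactive protocols up to polylogarithmic factors. This holds when the target distortion $\Delta$ is inverse-polynomially small in $d$, $\log|\mathcal X|$ and the range of the types, and every weight is smaller than $\Delta$ by such a polynomial. Specifically, the minimum is $(\sum_i w_i\sqrt{v_i}\,\Lambda(g_i))^2/\Delta$, where $w_i$, $v_i$ and $g_i$ are the weight, unit cost and cap of worker $i$, and $\Lambda$ is a geometric index of the domain and the norm. In the same regime, we give an individually rational auction that attains this cost up to polylogarithmic factors and is truthful in expectation in both private parameters. We then identify $\Lambda$ for strict caps, and for uncapped workers with linear costs. The payments include an explicit information rent, and we do not claim that the reports can be designed in polynomial time.**

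***Index Terms*— Crowd sensing, incentive mechanism, local differential privacy, data aggregation, normed spaces.**

## I. INTRODUCTION

### A. Motivation

A crowdsensing platform recruits workers, collects their measurements and publishes a weighted average. Zhang, Yang, He, Li and Zhang [1] asked how cheaply a prescribed accuracy can be bought when the platform is not trusted and the workers perturb their own data. They distinguished *privacy-passive* workers, who accept any compensated privacy loss, from *privacy-proactive* workers, who also impose a cap. They optimized over one family of estimators for scalar data, and left the approximation ratio for proactive workers open.

Their privacy guarantee concerns the published aggregate. The platform sees the individual reports, and with two or more winners the noise in a report has an unbounded density. Hence no finite differential privacy level holds against the platform. We return to the underlying question: *what does accuracy cost when privacy must hold against the platform and every protocol is allowed?* Sensing tasks often return vectors, such as maps or histograms, so we allow any domain and any error norm. Four difficulties arise.

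- *Geometry.* The best report depends jointly on the domain and the norm. For a general norm, the Gaussian approximation to the error is neither convex nor concave in the covariance, so a direct minimax argument is unavailable.
- *Privacy Caps.* One report at a high level may be worth much more than many reports at a low level. A cap therefore changes which reports are useful.
- *Interaction.* The platform may choose workers, levels and questions after seeing earlier answers.
- *Strategic Behavior.* A tight cap forces the platform to sample a worker more often, so she may gain by misreporting either her cap or her cost.

### B. Summary of Main Contributions

All cost guarantees below hold up to polylogarithmic factors, in the high-accuracy, large-crowd regime of Assumption 1.

- *Price of Accuracy.* We determine the optimal privacy cost for every finite domain, every norm, and every profile of costs and caps in the allowed range (Theorem 1). The lower bound covers biased and fully interactive protocols. The upper bound respects each cap exactly.
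- *Sample Size at Every Privacy Level.* With a flat fee per worker, the same theorem gives the number of workers needed for locally private mean estimation, at small and large levels alike (Corollary 1).
- *Two-Dimensional Auction.* We attain the optimal cost with an auction that is truthful in expectation and has closed-form payments (Theorem 2).
- *Effect of Caps.* For caps at most one, the price is set by the cheapest ellipsoid enclosing the domain. For uncapped workers with linear costs, it is set by the Gaussians that fit inside the convex hull of its difference set. With linear costs, a cap of one can raise the price by a factor $d$, and by no more (Section V).

### C. Related Work

Privacy auctions were introduced by Ghosh and Roth [2] and extended to weighted sums in [3], in both cases with a trusted curator. Fallah et al. [4] design Bayesian mechanisms for a scalar parameter in the central and local models. Sampling in inverse proportion to the square root of a cost appears in [5], and procurement with private capacities in [6]. Noise that is correlated across workers can recover central accuracy [7]. We assume that workers share no secret randomness.

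Sharp local rates are known for particular geometries, including Euclidean balls and histograms [8]–[10], and there are general tools for interactive lower bounds [11]. The closest results for arbitrary domains are the following.

- Edmonds, Nikolov and Ullman [12] characterize non-interactive protocols with $\ell_\infty$ error and small privacy levels by a factorization norm.
- Nikolov and Tang [13] treat unbiased non-interactive mechanisms with $\ell_p$ error, $p\ge2$.
- Błasiok et al. [14] obtain optimality for average error up to factors polynomial in the inverse accuracy.

These results do not need our high-accuracy assumption. To our knowledge, no earlier result covers arbitrary norms, large privacy levels and interaction together.

Several ingredients are borrowed. We use the staircase reports of [15] and Fisher information bounds in the style of [16]. Lemma 2 combines the optimal design argument of [17] with dimension halving as in [18]. Calibration uses private multiplicative weights [19]. Duality between estimators and hard instances is developed for scalar functionals in [20].

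Section II states the model and the main theorem. Section III treats a common cap, and Section IV gives the auction for general types. Section V evaluates the price index, and Section VI concludes.

## II. LOCALLY PRIVATE DATA AGGREGATION FOR MOBILE CROWDSENSING

### A. System Overview

Worker $i\in\{1,\dots,N\}$ has a public weight $w_i>0$, with $\sum_iw_i=1$, and a datum $x_i\in\mathcal X$. The set $\mathcal X\subset\mathbb R^d$ is finite and affinely spans $\mathbb R^d$. The task is to estimate $r=\sum_iw_ix_i$ in a norm $\|\cdot\|$. We translate and scale so that $0\in\mathcal X$ and $\mathcal X$ has diameter 1 in this norm. By John's theorem, we may choose coordinates in which
$$\|z\|\le|z|\le\sqrt d\,\|z\|,$$
where $|\cdot|$ is the Euclidean norm.

A *report* is a random function of a datum with finitely many values. It is *$\epsilon$-private* if $P(y|x)\le e^\epsilon P(y|x')$ for all $x,x',y$.

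A *protocol* has a bounded number of rounds. In each round the platform uses the transcript and its own coins to choose a worker, a finite level $\epsilon$ and an $\epsilon$-private report. The worker answers using fresh coins. Her *privacy level* $\epsilon_i$ is the sum of the levels of her reports. Finally the platform outputs $\hat r$, whose *distortion* is $\max_{\mathbf x\in\mathcal X^N}\mathbb E\|\hat r-r\|^2$.

### B. Crowdsensing Auction Model

*1) Worker Model:* Fix a public, positive, nondecreasing and concave function $c$ on $(0,\infty)$ with $c(1)=1$, and put $c(0)=0$. The linear model of [1] is $c(\epsilon)=\epsilon$, and a flat fee is $c\equiv1$.

Worker $i$ has a private type $(v_i,g_i)\in[1,\kappa]\times[g_0,\infty]$, where $\kappa\ge2$ and $g_0\ge1/\kappa$ are public. If she is paid $p_i$, her utility is $p_i-v_ic(\epsilon_i)$ when $\epsilon_i\le g_i$, and $-\infty$ otherwise. Passive workers have $g_i=\infty$. As in [1], bids reveal nothing about the data, and workers run the prescribed reports.

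*2) Design Objectives:* Let $\mathrm{OPT}$ be the infimum of
$$\max_{\mathbf x}\ \mathbb E\sum_iv_ic(\epsilon_i)$$
over all protocols that have distortion at most $\Delta$ and always respect the caps. This benchmark knows the true types. We seek an auction with cost close to $\mathrm{OPT}$ and two further properties.

- **Truthfulness:** Whatever the others bid, the true type maximizes a worker's expected utility.
- **Individual Rationality:** A truthful worker's realized utility is never negative.

### C. The Price Index

For a positive semidefinite matrix $V$, let $\ell(V)=(\mathbb E\|V^{1/2}G\|^2)^{1/2}$, where $G$ is standard Gaussian. This function is monotone and subadditive, and $\ell(V)^2\le\operatorname{tr}V\le d\,\ell(V)^2$.

Write $V\preceq_kS$ if $V-S$ has fewer than $k$ positive eigenvalues. Define
$$\ell_k(V)=\inf\{\ell(S):S\succeq0,\ V\preceq_kS\},\qquad \Phi(V)=\max_{1\le k\le d}\sqrt k\,\ell_k(V).$$
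Thus $\ell_k(V)$ is the size of a Gaussian after fewer than $k$ directions have been discarded. The function $\Phi$ is monotone and continuous. Next, put
$$\gamma(\epsilon)=\frac1{e^\epsilon-1},\qquad \phi_g(t)=\inf_{0<\epsilon\le g}\sqrt{c(\epsilon)}\,\big(t+\gamma(\epsilon)\big).$$

*Definition 1 (Price Index):* A *perturbation* is a map $s$ from $\mathcal X$ to a Euclidean space with $\sum_xs(x)=0$. Write $s(T)=\sum_{x\in T}s(x)$ and $A_s=\sum_xx\,s(x)^\top$. We call $s$ *$g$-admissible* if some probability vector $\mu$ on $\mathcal X$ satisfies
$$|s(T)|\le\phi_g(\mu(T))\quad\text{for all }T\subseteq\mathcal X.\tag{1}$$
The price index is $\Lambda(g)=\sup\{\Phi(A_sA_s^\top):s\text{ is }g\text{-admissible}\}$.

Condition (1) makes the perturbation hard to detect per unit of cost, while $A_s$ records how it moves the mean. Projecting $s$ onto the row space of $A_s$ shows that maps into $\mathbb R^d$ suffice.

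We use the notation
$$\bar g=\ln(2|\mathcal X|),\qquad R=2d\kappa\bar g,\qquad L=\ln R.$$
The letter $C$ denotes universal constants whose value may change from line to line.

*Lemma 1:* (a) The index $\Lambda$ is nonincreasing, and $1/2\le\Lambda(g)\le R^2$ for $g\ge1/\kappa$.

(b) We have $\Lambda(\bar g)\le2\Lambda(\infty)$.

(c) If (1) holds and $h:\mathcal X\to(0,\infty)$ satisfies $\max h\le e^\epsilon\min h$ with $0\le\epsilon\le g$, then
$$\Big|\sum_xh(x)s(x)\Big|\le\sqrt{c(\epsilon)}\sum_xh(x)\mu(x).$$

*Proof:* (a) Monotonicity is immediate. Concavity gives $c(\epsilon)\ge\min\{\epsilon,1\}$, so $\phi_g(1/2)\ge1/2$. Taking $s=\pm1/2$ and $\mu=1/2$ at two points at distance 1 gives the lower bound. Also $\phi_g(1)\le2\kappa$, so
$$\sum_x|\langle s(x),u\rangle|\le4\kappa\quad\text{for every unit vector }u.\tag{2}$$
Hence $A_s$ has operator norm at most $4\kappa\sqrt d$, and $\Phi(A_sA_s^\top)\le4\kappa d^{3/2}\le R^2$.

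(b) Let $s$ be $\bar g$-admissible, with vector $\mu$. Every nonempty set has uniform measure at least $\gamma(\bar g)$. Therefore $s/2$ is $\infty$-admissible, with the average of $\mu$ and the uniform vector.

(c) If $\epsilon=0$, then $h$ is constant and the left side vanishes. Otherwise scale $h$ so that $\min h=\gamma(\epsilon)$. Then $h=\gamma(\epsilon)+\int_0^1\mathbf 1_{T_t}\,dt$ for its level sets $T_t$. Integrate (1) and use $s(\mathcal X)=0$. □

### D. Privacy Versus Accuracy

*Assumption 1:* For a sufficiently large universal constant $C_0$, we have $\Delta\le R^{-C_0}$ and $\max_iw_i\le\Delta R^{-C_0}$.

*Theorem 1 (Price of Accuracy):* Let $W=\sum_iw_i\sqrt{v_i}\,\Lambda(g_i)$. Under Assumption 1,
$$\frac{W^2}{CL^6\Delta}\le\mathrm{OPT}\le\frac{CL^{10}W^2}{\Delta}.$$

The proof is completed in Section IV. Taking $c\equiv1$ and $v_i=1$ gives the following special case.

*Corollary 1:* Let all workers have cap $g$, take $\kappa=\max\{2,1/g\}$, and suppose that Assumption 1 holds. The least expected number of workers that must be contacted is $\Lambda(g)^2/\Delta$ up to a factor $CL^{10}$, where $\Lambda$ is defined with $\phi_g(t)=t+1/(e^g-1)$.

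We use three published inequalities.

**(F1) Pisier's inequality** [21, Ch. 2]. Let $F$ be a random vector in a $d$-dimensional normed space. Let $G$ be a standard Gaussian vector on the same probability space, and put $A=\mathbb E[FG^\top]$. Then
$$(\mathbb E\|AG\|^2)^{1/2}\le C\ln(2d)\,(\mathbb E\|F\|^2)^{1/2}.$$

**(F2) Log-Sobolev and transportation inequalities** [22], [23]. Let $X$ have a positive Lipschitz density $f$ with respect to the standard Gaussian measure. Then $X$ can be coupled with a standard Gaussian $H$ so that $\mathbb E|X-H|^2\le\mathbb E|\nabla\ln f(X)|^2$.

**(F3) Talagrand's comparison inequality** [24, Sec. 8.6]. Let $S$ be centered, with $\Pr[\langle S,u\rangle\ge y]\le e^{1-y^2/4}$ for all unit $u$ and all $y>0$. Then $\mathbb E\,q(S)\le C\,\mathbb E\,q(G)$ for every seminorm $q$.

## III. DATA AGGREGATION: THE CASE WITH A COMMON CAP

### A. A Geometric Lemma

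The first lemma overcomes the lack of convexity of $\ell$. It solves a logarithmic number of design problems, each of which halves the number of troublesome directions.

*Lemma 2:* Let $\mathcal M$ be a compact convex set of positive semidefinite $d\times d$ matrices that contains a positive definite one. Put $\lambda=\max_{M\in\mathcal M}\Phi(M)$. Then there is $V\succ0$ with
$$\operatorname{tr}(V^{-1}M)\le1\ \text{ for all }M\in\mathcal M,\qquad\ell(V)\le C\ln^{3/2}(2d)\,\lambda.$$

*Proof:* The set $\mathcal Q=\{Q\succeq0:\operatorname{tr}(QM)\le1\text{ for all }M\in\mathcal M\}$ is compact and convex, and it contains some $Q_0\succ0$. Let $m$ be the least integer with $2^m>d$. We choose $Q_1,\dots,Q_m\in\mathcal Q$ and matrices $S_t\succeq0$ so that $V_t=(Q_0+\dots+Q_t)^{-1}$ satisfies
$$V_t\preceq_{2^{m-t}}S_t,\qquad\ell(S_t)\le2t\lambda.\tag{3}$$
For $t=0$, take $S_0=0$.

Suppose that (3) holds for some $t<m$, and let $k=2^{m-t}$. Choose a basis $f_1,\dots,f_d$ in which the quadratic form $V_t$ is the identity and $S_t$ is diagonal. Let the rows of $B$ be those $f_a^\top$ with $f_a^\top S_tf_a<1$. By (3) there are $q<k$ of them. If $q=0$, take $Q_{t+1}=0$ and $S_{t+1}=S_t$.

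Otherwise, choose $Q_{t+1}\in\mathcal Q$ to minimize $\ln\det(BV_{t+1}B^\top)$. The gradient of this function is $-\Gamma$, where
$$\Gamma=V_{t+1}B^\top(BV_{t+1}B^\top)^{-1}BV_{t+1}.$$
First-order optimality gives, for all $Q\in\mathcal Q$,
$$\operatorname{tr}(\Gamma Q)\le\operatorname{tr}(\Gamma Q_{t+1})\le\operatorname{tr}(\Gamma V_{t+1}^{-1})=q.$$
It follows that $\Gamma\preceq qM$ for some $M\in\mathcal M$. Indeed, a hyperplane separating $\Gamma/q$ from $\{M-P:M\in\mathcal M,\ P\succeq0\}$ would give $Q\in\mathcal Q$ with $\operatorname{tr}(\Gamma Q)>q$.

Write any vector as $f=B^\top u+h$, with $h$ in the span of the remaining basis vectors. Since $V_{t+1}\preceq V_t$,
$$f^\top(V_{t+1}-\Gamma)f=\min_{u'}\,(f-B^\top u')^\top V_{t+1}(f-B^\top u')\le h^\top V_th\le h^\top S_th\le f^\top S_tf.$$
Thus $V_{t+1}\preceq S_t+qM$. By the definition of $\lambda$, there is $S'$ with $M\preceq_{k/2}S'$ and $\ell(S')\le2\lambda/\sqrt k$. Then $S_{t+1}=S_t+qS'$ satisfies (3).

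At $t=m$ we obtain $V_m\preceq S_m$. Take $V=(m+1)V_m$. □

### B. Report Design

Fix a cap $g\in[1/\kappa,\bar g]$. We use the levels $\epsilon^{(j)}=2^{1-j}g$ for $j=1,\dots,J$, where $J$ is the first index with $\epsilon^{(J)}\le1$. Write $c_j=c(\epsilon^{(j)})$ and $\gamma_j=\gamma(\epsilon^{(j)})$. Then $J\le CL$ and $1/\kappa\le c_j\le R$. Moreover,
$$\min_j\sqrt{c_j}\,(t+\gamma_j)\le4\phi_g(t)\qquad(0\le t\le1).\tag{4}$$
To check (4), note that rounding $\epsilon\in[\epsilon^{(J)},g]$ up to a level at most doubles $c$ and does not increase $\gamma$. For $\epsilon\le\epsilon^{(J)}$, concavity gives
$$\sqrt{c(\epsilon)}\,\gamma(\epsilon)\ge\frac{\sqrt{c_J}}{2\epsilon^{(J)}},\tag{5}$$
while $t+\gamma_J\le2/\epsilon^{(J)}$.

A *scheme* consists of a vector $z_0$ and, for each $j$, an $\epsilon^{(j)}$-private report $Z_j$ with values in $\mathbb R^d$, such that
$$z_0+\sum_j\mathbb E[Z_j|x]=x\quad\text{for every }x\in\mathcal X.\tag{6}$$
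Its moment function is $V(x)=\sum_jc_j\mathbb E[Z_jZ_j^\top|x]$. For a distribution $\nu$ we write $V(\nu)=\sum_x\nu(x)V(x)$.

*Lemma 3:* For every distribution $\nu$ with full support on $\mathcal X$, there is a scheme with $|Z_j|\le R^C$ and $\ell(V(\nu))\le CL^{5/2}\Lambda(g)$.

*Proof:* Let $X\sim\nu$, and associate with a perturbation $s$ the score $S=s(X)/\nu(X)$. Call $s$ *tame* if, for every $j$ and every $\epsilon^{(j)}$-private report $Y$ of $X$, we can write
$$\mathbb E[S|Y]=U+U',\qquad\mathbb E|U|^2\le c_j,\qquad\mathbb E|U'|\le\sqrt{c_j}/d.$$
Let $\mathcal M$ be the closed convex hull of $\{A_sA_s^\top:s\text{ tame}\}$. Every sufficiently small perturbation is tame, so $\mathcal M$ contains a positive definite matrix.

*Step 1: $\Phi(M)\le24J\Lambda(g)$ on $\mathcal M$.* By continuity and Carathéodory's theorem, it suffices to treat convex combinations $M=\sum_at_aA_{s_a}A_{s_a}^\top$ of at most $2d^2$ terms with $s_a$ tame. The stacked perturbation $s=(\sqrt{t_a}\,s_a)_a$ has $A_sA_s^\top=M$. Since $\sum_a\sqrt{t_a}\le\sqrt2\,d$, every $\epsilon^{(j)}$-private report satisfies
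$$\sum_y\Big|\sum_xP(y|x)s(x)\Big|=\mathbb E\big|\mathbb E[S|Y]\big|\le3\sqrt{c_j}.\tag{7}$$

We claim that some probability vector $\mu_j$ satisfies $|s(T)|\le6\sqrt{c_j}(\mu_j(T)+\gamma_j)$ for all $T$. If not, the minimax theorem gives a distribution $(p_T)$ on subsets of $\mathcal X$ with
$$\sum_Tp_T|s(T)|>6\sqrt{c_j}\,(m^*+\gamma_j),$$
where $m(x)=\sum_{T\ni x}p_T$ and $m^*=\max_xm(x)\le1$.

Consider the report that outputs $T$ with weight $p_T(\gamma_j+\mathbf 1_T(x))$, and outputs a blank with weight $\gamma_jm^*+m^*-m(x)$. The total weight is $\gamma_j+m^*+\gamma_jm^*$, which is independent of $x$ and at most $2(m^*+\gamma_j)$. The report is $\epsilon^{(j)}$-private because $(1+\gamma_j)/\gamma_j=e^{\epsilon^{(j)}}$. It violates (7), which proves the claim.

With $\mu=J^{-1}\sum_j\mu_j$, inequality (4) now shows that $s/(24J)$ is $g$-admissible. This completes Step 1. In particular, $\mathcal M$ is compact.

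*Step 2: A scheme exists.* Apply Lemma 2 to $\mathcal M$ and multiply the resulting matrix by 16. We get $V^*\succ0$ with $\ell(V^*)\le CL^{5/2}\Lambda(g)$. For this step only, change coordinates so that $V^*=I$. Every tame $s$ then has Hilbert–Schmidt norm $\|A_s\|_{\rm HS}\le1/4$. We show that some scheme has $|Z_j|\le d\sqrt{d\kappa}$ and $V(\nu)\preceq I$.

Over the $\epsilon^{(j)}$-private reports with this bound, the pairs $(\mathbb E[Z_j|\cdot],\mathbb E Z_jZ_j^\top)$ form a compact convex set. To see this, describe each output by its value $z$ and its likelihood vector $h$, normalized by $\nu(h)=1$. The pairs then form a slice of the convex hull of the compact set of triples $(h,h\otimes z,zz^\top)$.

If no such scheme exists, strict separation gives $s:\mathcal X\to\mathbb R^d$ and $H\succeq0$ with
$$2\sum_x\langle s(x),x\rangle-\operatorname{tr}H>\rho:=\sum_j\sup_{Z_j}\mathbb E\big[2\langle S,Z_j\rangle-c_jZ_j^\top HZ_j\big].\tag{8}$$
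Here $s(\mathcal X)=0$ because $z_0$ is unrestricted, and each supremum is nonnegative. The inequality is strict, so we may assume that $H\ne0$ and scale the pair to have $\operatorname{tr}H=1$. Put $H'=H+I/d$ and $s'=H'^{-1/2}s$, and let $S'$ be the score of $s'$.

Given an $\epsilon^{(j)}$-private report $Y$, we may take $Z_j=H'^{-1/2}\zeta(Y)/\sqrt{c_j}$ in (8), for any function $\zeta$ with $|\zeta|\le d$. Using $H\preceq H'$ and optimizing $\zeta$ gives
$$\mathbb E\,\psi\big(|\mathbb E[S'|Y]|/\sqrt{c_j}\big)\le\rho,\qquad\psi(u)=\begin{cases}u^2,&u\le d,\\2du-d^2,&u>d.\end{cases}$$
Let $\rho'=\max\{1,\rho\}$. Since $\psi$ is convex and $\psi(0)=0$, the same expectation for $S'/\rho'$ is at most 1. Splitting at $u=d$, beyond which $\psi(u)\ge du$, shows that $s'/\rho'$ is tame. Therefore
$$\sum_x\langle s(x),x\rangle=\operatorname{tr}(H'^{1/2}A_{s'})\le\sqrt2\,\rho'/4.$$
The left side of (8) is at most $\rho'/\sqrt2-1<\rho$, a contradiction.

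In the original coordinates $V(\nu)\preceq V^*$. Also $|Z_j|\le R^C$, because $\operatorname{tr}V^*\le d\,\ell(V^*)^2\le R^C$. □

### C. Aggregation Protocol and Its Analysis

The scheme of Lemma 3 is unbiased for every datum, but it is efficient only for the distribution $\nu$. The platform does not know the true distribution $\mu=\sum_iw_i\delta_{x_i}$. It only needs, however, a $\nu$ whose own scheme has nearly the same moments under $\nu$ and under $\mu$.

Let $V_\nu$ be the moment function of the scheme for $\nu$. Let $B_0=R^C$ bound $|Z_j|$, $|z_0|$ and all entries of $V_\nu(x)$, uniformly in $\nu$. Put
$$\eta=\frac1{3d^2B_0},\qquad T_0=\Big\lfloor\frac{2\ln|\mathcal X|}{\eta^2}\Big\rfloor+1,\qquad n=\frac{CL^5\Lambda(g)^2}{\Delta}.$$

A *query* $h:\mathcal X\to[-1,1]$ is answered as follows. Each worker not yet contacted is contacted independently with probability $n_1w_i$, where $n_1=R^C$ is fixed below. She returns a randomized response at level $1/\kappa$, scaled to have mean $h(x_i)$ and absolute value at most $3\kappa$. The estimate is the sum of the responses divided by $n_1$.

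> **Algorithm 1** Aggregation With a Common Cap
>
> 1. Let $\nu$ be uniform on $\mathcal X$.
> 2. In each of $T_0$ rounds, query all $d^2$ entries $h$ of $V_\nu(\cdot)/B_0$. If an estimate differs from $\nu(h)$ by more than $2\eta$, update $\nu\propto\nu e^{\pm\eta h}$ for one such $h$, using the sign of the difference. After the first round without an update, keep $\nu$ fixed.
> 3. Independently for each worker not yet contacted, request the report $Z_j$ of the final scheme with probability $nw_i/c_j$, for at most one $j$. Put $\xi_i=c_jZ_j/n$ in that case, and $\xi_i=0$ otherwise.
> 4. Output $\hat r=z_0+\sum_i\xi_i$.

*Proposition 1:* There is a universal $C_1$ such that the following holds whenever $\Delta\le R^{-C_1}$ and $w_{\max}:=\max_iw_i\le\Delta R^{-C_1}$. Algorithm 1 has distortion at most $\Delta$. It contacts each worker at most once, with probability at most $1/2$, and at a level at most $g$. The levels have a distribution independent of the data, and
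$$\mathbb E\,c(\epsilon_i)\le Cw_iL^6\Lambda(g)^2/\Delta.$$

*Proof:* The constant $C_1$ is chosen after all other constants. There are always $n_0=T_0d^2$ queries. The contact probability is at most $w_i(n_0n_1+nJ\kappa)\le1/2$, and $\mathbb E\,c(\epsilon_i)\le w_i(n_0n_1+nJ)$. This proves every claim except the one on distortion.

Let $\Omega$ be the total weight contacted in Step 2. Then $(\mathbb E\Omega^2)^{1/2}\le2n_0n_1w_{\max}$. Given the past, an estimate of $\mu(h)$ has variance at most $9\kappa^2/n_1$, and its bias is at most the weight already contacted. By the Chebyshev and Markov inequalities, a suitable $n_1=R^C$ makes all estimates $\eta$-accurate except with probability $1/(dB_0)$.

On this event, Hoeffding's lemma shows that each update lowers $\mathrm{KL}(\mu\|\nu)$ by at least $\eta^2-\eta^2/2$. The divergence starts at no more than $\ln|\mathcal X|$, so some round has no update. In that round $V_\nu(\mu)$ and $V_\nu(\nu)$ agree entrywise within $d^{-2}$, and hence $\ell(V_\nu(\mu))\le\ell(V_\nu(\nu))+1$. Off the event we still have $\ell(V_\nu(\mu))^2\le dB_0$. Thus
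$$\mathbb E\,\ell(V_\nu(\mu))^2\le CL^5\Lambda(g)^2.\tag{9}$$

Now condition on Step 2. The vectors $\xi_i$ are independent. By (6), the bias of $\hat r$ has norm at most $R^C\Omega$. Moreover,
$$\sum_i\mathbb E\,\xi_i\xi_i^\top\preceq V_\nu(\mu)/n,\qquad\sum_i\mathbb E|\xi_i|^4\le R^C/n^3.$$
So $\sum_i\xi_i\xi_i^\top$ differs from its mean by at most $R^Cn^{-3/2}$ in expected Hilbert–Schmidt norm. Gaussian symmetrization gives
$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^2\le2\pi\,\mathbb E\,\ell\Big(\sum_i\xi_i\xi_i^\top\Big)^2\le\frac{C\,\ell(V_\nu(\mu))^2}{n}+\frac{R^C}{n^{3/2}}.$$
Average over Step 2 and use (9). With a large constant in $n$ and a large $C_1$, the distortion is at most $\Delta$. □

### D. Lower Bound

*Proposition 2:* For every constant $C_2$ there is a constant $C_3$ such that the following holds when $\Delta\le R^{-C_3}$ and $w_{\max}\le\Delta/d$. Let $\mathcal I$ be a set of workers of total weight $\omega\ge R^{-C_2}$, all with caps at most $g$. Every protocol that respects the caps and has distortion at most $\Delta$ satisfies
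$$P:=\max_{\mathbf x}\mathbb E\sum_{i\in\mathcal I}c(\epsilon_i)\ge\frac{\omega^2\Lambda(g)^2}{CL^2\Delta}.$$

*Proof:* Choose a $g$-admissible $s:\mathcal X\to\mathbb R^d$, with vector $\mu$, and an index $k$ such that $\beta:=\ell_k(AA^\top)\ge\Lambda(g)/(2\sqrt k)$, where $A=A_s$.

*The data.* By (2), $\sum_x|s(x)|\le4\kappa d$. Let $\mu'$ be the average of $\mu$ and the probability vector proportional to $|s|$. For $|u|\le1/(16\kappa d)$, the vector
$$\mu_u=\mu'+\langle u,s\rangle$$
is a probability vector with $\mu_u\ge\mu'/2\ge\mu/4$. Its mean is a constant plus $Au$.

Let $G$ be standard Gaussian, and let $\tilde G$ be its projection onto the Euclidean ball of radius $4d$. Then $\mathbb E|G-\tilde G|^2\le1/64$. Put
$$u=\sigma\tilde G,\qquad\sigma=\frac{C_4L\sqrt\Delta}{\omega\beta},$$
for a large universal constant $C_4$. Since $\beta\ge1/(4\sqrt d)$, a large $C_3$ keeps $u$ in the allowed range. Given $G$, the workers in $\mathcal I$ draw their data independently from $\mu_u$, and all others hold 0.

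*The information in the transcript.* Include the platform's coins in the transcript $\pi$. Its likelihood is proportional to $\prod_{i\in\mathcal I}\langle\mu_u,h_i\rangle$, where $h_i(x)$ is the product of the probabilities of worker $i$'s answers when she holds $x$. We have $\max h_i\le e^{\epsilon_i}\min h_i$. The gradient in $u$ of the log-likelihood is $\sum_i\chi_i$, where
$$\chi_i=\frac{\sum_xh_i(x)s(x)}{\langle\mu_u,h_i\rangle}.$$
Lemma 1(c) gives $|\chi_i|^2\le16c(\epsilon_i)$.

Now give each worker a separate parameter $u_i$, and differentiate the identity "the total probability is 1" in $u_i$ and $u_j$. This gives $\mathbb E_u\langle\chi_i,\chi_j\rangle=0$ for $i\ne j$. Hence $\mathbb E_u|\sum_i\chi_i|^2\le16P$.

The projection is 1-Lipschitz. Applying (F2) to each posterior, we obtain a coupling of $G$ with a vector $H$ that is standard Gaussian given $\pi$ and satisfies $\mathbb E|G-H|^2\le16\sigma^2P$.

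*The error.* Suppose that $\sigma^2P\le k/1024$. Then $\mathbb E|\tilde G-H|^2\le k/16$. So with probability at least $1/2$ over $\pi$, we have $\mathbb E[|\tilde G-H|^2\mid\pi]\le k/8$.

For such a $\pi$, let $M=\mathbb E[\tilde GH^\top\mid\pi]$. Bessel's inequality gives $\|M-I\|_{\rm HS}^2\le k/8$, so fewer than $k$ singular values of $M-I$ exceed $1/2$. Hence $I/4\preceq_kMM^\top$. It follows that $AA^\top/4\preceq_kAMM^\top A^\top$, and therefore $\ell(AMM^\top A^\top)\ge\beta/2$.

Let $F=\mathbb E[r|G]-\hat r$. Given $\pi$, this is $\omega\sigma A\tilde G$ plus a constant. Applying (F1) conditionally on $\pi$ yields
$$(\mathbb E\|F\|^2)^{1/2}\ge\frac{\omega\sigma\beta}{CL}=\frac{C_4\sqrt\Delta}{C}.$$
On the other hand, $\mathbb E|r-\mathbb E[r|G]|^2\le d\,w_{\max}\le\Delta$, so $(\mathbb E\|F\|^2)^{1/2}\le2\sqrt\Delta$. This is a contradiction when $C_4$ is large. Thus $P>k/(1024\sigma^2)$, which is the claim. □

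## IV. INCENTIVE MECHANISM: THE CASE WITH PRIVATE COSTS AND CAPS

### A. Mechanism Design

Worker $i$ bids a type $(b_i,\hat g_i)$. We replace $\hat g_i$ by $\min\{\hat g_i,\bar g\}$ and define
$$\lambda_i=\Lambda(\hat g_i),\qquad\hat W=\sum_iw_i\sqrt{b_i}\,\lambda_i,\qquad\hat W_{-i}=\hat W-w_i\sqrt{b_i}\,\lambda_i.$$
By Lemma 1 and Assumption 1, $\hat W\ge1/2$ and $\hat W_{-i}\ge\hat W/2$. Under truthful bids, $W\le\hat W\le2W$. Let
$$\bar W=\sqrt\kappa\,\Lambda(\min\{g_0,\bar g\})$$
be the largest possible value of $\sqrt{b_i}\,\lambda_i$. For a large constant $C_5$, put
$$\tau_i=\frac{C_5L^{10}w_i\hat W_{-i}}{\Delta},\qquad a_i=\frac{\tau_i\lambda_i}{\sqrt{b_i}}.$$
The other workers affect worker $i$ through the factor $\tau_i$, which her own bid does not change.

> **Algorithm 2** Locally Private Data Auction
>
> 1. Group the workers by $(\lfloor\log_2b_i\rfloor,\lfloor\log_2\lambda_i\rfloor)$. There are $m\le CL^2$ classes.
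> 2. If a class has weight below $R^{-3}$, pad it to that weight with simulated workers who hold 0 and have weights at most $w_{\max}$. Let $\omega$ denote the weight of a class after padding.
> 3. In each class, run Algorithm 1 with weights $w_i/\omega$, the smallest reported cap, and target distortion $\Delta/(m\omega)^2$. Output the sum over classes of $\omega$ times the class estimate.
> 4. If worker $i$ has not been contacted, request an extra report at level $\hat g_i$ and discard it. Choose the probability of this request so that $\mathbb E\,c(\epsilon_i)=a_i$.
> 5. Pay $p_i=b_i\,c(\epsilon_i)+2\tau_i\big(\bar W-\sqrt{b_i}\,\lambda_i\big)$.

### B. Analysis of the Auction

*Theorem 2:* Under Assumption 1, Algorithm 2 is truthful in expectation and individually rational, and it has distortion at most $\Delta$. With truthful bids it respects all caps and, for every data vector,
$$\mathbb E\sum_iv_ic(\epsilon_i)\le\frac{CL^{10}W^2}{\Delta},\qquad\mathbb E\sum_ip_i\le\frac{CL^{10}W\bar W}{\Delta}.$$

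*Proof:* *Feasibility and accuracy.* For large $C_0$, each class meets the hypotheses of Proposition 1. Each class contributes a root mean square error of at most $\sqrt\Delta/m$, so the distortion is at most $\Delta$.

For a worker in a class of weight $\omega$, we have $\omega\sqrt{b_i}\,\lambda_i\le C\hat W$. Her expected value of $c(\epsilon_i)$ from Step 3 is therefore at most
$$\frac{CL^6m^2w_i\omega\lambda_i^2}{\Delta}\le\frac{CL^{10}w_i\lambda_i\hat W}{\sqrt{b_i}\,\Delta}\le\frac{a_i}2,$$
provided $C_5$ is large. She remains uncontacted with probability at least $1/2$. Assumption 1 also gives $a_i\le1/(2\kappa)\le c(\hat g_i)/2$. Hence the probability in Step 4 lies in $(0,1]$, and it does not depend on the data. No level ever exceeds $\hat g_i$.

*Truthfulness.* If the truncated bid $\hat g_i$ exceeds $g_i$, then Step 4 violates her cap with positive probability, and her expected utility is $-\infty$. Otherwise $\lambda_i\ge\Lambda(\min\{g_i,\bar g\})$, and her expected utility is
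$$\tau_i\Big[2\bar W-\lambda_i\Big(\sqrt{b_i}+\frac{v_i}{\sqrt{b_i}}\Big)\Big].$$
This is maximized by $b_i=v_i$ together with the true cap.

*Individual rationality.* A truthful worker's realized utility is $2\tau_i(\bar W-\sqrt{v_i}\,\lambda_i)\ge0$.

*Cost and payment.* The expected cost is $\sum_i\tau_i\sqrt{v_i}\,\lambda_i$, and the expected payment is at most $2\bar W\sum_i\tau_i$. Substituting $\tau_i$ gives both bounds. □

*Proof of Theorem 1:* The upper bound follows from Theorem 2. For the lower bound, form the classes of Algorithm 2 from the true types. Some class $\mathcal I$ has $\sum_{i\in\mathcal I}w_i\sqrt{v_i}\,\lambda_i\ge W/m$, so its weight $\omega$ is at least $R^{-C}$. Let $g$ be its largest cap and $v$ its smallest unit cost. Lemma 1(b) gives $\omega\sqrt v\,\Lambda(g)\ge W/(Cm)$. Proposition 2 now yields
$$\mathrm{OPT}\ge\frac{v\,\omega^2\Lambda(g)^2}{CL^2\Delta}\ge\frac{W^2}{CL^6\Delta}.\qquad\square$$

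*Remark:* The privacy cost of the auction is thus within $CL^{16}$ of $\mathrm{OPT}$. Its payment is within $CL^{16}\bar W/W$ of $\mathrm{OPT}$. When all workers are known to be passive, $\bar W/W\le2\sqrt\kappa$. We do not claim that the factor $\bar W/W$ is necessary.

## V. PERFORMANCE EVALUATION

We evaluate the price index analytically in the two extreme cases.

### A. Strict Caps

Define the cost of the cheapest enclosing ellipsoid by
$$\mathcal E=\inf\{\ell(V):V\succ0,\ z^\top V^{-1}z\le1\text{ for all }z\in\mathcal X-\mathcal X\}.$$
This is the analogue, for a general norm, of the factorization quantities in [12], [13].

*Proposition 3:* Let $g\le1$ and $\theta=\sqrt{c(g)}/g$. Then $\theta\mathcal E/(CL^{3/2})\le\Lambda(g)\le8\theta\mathcal E$.

*Proof:* By (5), $\theta/2\le\phi_g\le2\theta$ on $[0,1]$.

Let $V$ be feasible for $\mathcal E$, and let $s$ be $g$-admissible. For $u_x=V^{-1/2}x$ we have $u_x=\mathbb E[G\,t_x(G)]$, where
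$$t_x(G)=\sqrt{\pi/2}\,|u_x|\operatorname{sign}\langle u_x,G\rangle\in[-2,2].$$
Since $|\sum_xt_xs(x)|\le8\theta$, Bessel's inequality gives $\|V^{-1/2}A_s\|_{\rm HS}\le8\theta$. Hence $A_sA_s^\top\preceq_k64\theta^2V/k$ for every $k$, which proves the upper bound.

Conversely, let $Z=X-X'$ for any random pair in $\mathcal X^2$, and let $\Sigma=\mathbb EZZ^\top$. Using the pseudoinverse, define
$$s(x)=\tfrac\theta2\,\mathbb E\big[(\mathbf 1_{X=x}-\mathbf 1_{X'=x})\,\Sigma^{-1/2}Z\big].$$
Then $|s(T)|\le\theta/2$ and $A_s=\frac\theta2\Sigma^{1/2}$, so $\Phi(\Sigma)\le2\Lambda(g)/\theta$. Apply Lemma 2 to the set of all such matrices $\Sigma$, which contains $zz^\top$ for each $z\in\mathcal X-\mathcal X$. □

Thus, under Assumption 1 and with caps at most one, enclosing ellipsoids determine the price in every norm, even for biased and interactive protocols.

### B. Privacy-Passive Workers

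Let $K=\operatorname{conv}(\mathcal X-\mathcal X)$, and let $\ell^K$ be defined like $\ell$, using the norm with unit ball $K$. Put
$$\mathcal G=\sup\{\Phi(V):\ell^K(V)\le1\}.$$

*Proposition 4:* If $c(\epsilon)=\epsilon$, then $\mathcal G/C\le\Lambda(\infty)\le CL\,\mathcal G$.

*Proof:* Choosing $\epsilon=\ln(e/t)$ gives $\phi_\infty(t)\le2t\sqrt{\ln(e/t)}$. The reverse inequality holds up to a constant, as is seen by treating $\epsilon$ above and below $\frac12\ln(e/t)$ separately.

Let $s$ be $\infty$-admissible, let $X\sim\mu$, and put $S=s(X)/\mu(X)$. Applying (1) to the set $\{\langle S,u\rangle\ge y\}$ verifies the hypothesis of (F3). By duality, choose $f(G)$ with $\mathbb E\|f\|_{K^\circ}^2=1$ and $\mathbb E\langle f,A_sG\rangle=\ell^K(A_sA_s^\top)$. Put $F=\mathbb E[fG^\top]$. Since $X\in K$, (F3) and (F1) give
$$\ell^K(A_sA_s^\top)=\mathbb E\langle X,FS\rangle\le\mathbb E\|FS\|_{K^\circ}\le C\,\mathbb E\|FG\|_{K^\circ}\le CL.$$
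This proves the upper bound.

Conversely, suppose that $\ell^K(V)\le1$. The event $D=\{V^{1/2}G/4\in K\}$ has probability at least $15/16$, so $\mathbb E[GG^\top\mathbf 1_D]\succeq I/2$. Choose random $X,X'\in\mathcal X$ with $\mathbb E[X-X'|G]=\mathbf 1_DV^{1/2}G/4$. Let $\mu$ be the average of their laws, and put
$$s(x)=\mathbb E[(\mathbf 1_{X=x}-\mathbf 1_{X'=x})G].$$
Any event $D'$ of probability $t$ satisfies $|\mathbb E[G\mathbf 1_{D'}]|\le Ct\sqrt{\ln(e/t)}$, so $s/C$ is $\infty$-admissible. Finally, $A_sA_s^\top\succeq V/64$. □

### C. The Cost of a Cap

*Corollary 2:* If $c(\epsilon)=\epsilon$, then $\Lambda(1)^2\le Cd\,\Lambda(\infty)^2$ for every domain and norm. For histograms with $\ell_1$ error, $\Lambda(1)^2\ge d\,\Lambda(\infty)^2/(CL^5)$.

*Proof:* A 1-admissible $s$ with values in $\mathbb R^d$ has $|s(T)|\le2$. Therefore
$$\sum_x|s(x)|=\sqrt{\pi/2}\ \mathbb E\sum_x|\langle s(x),G\rangle|\le C\sqrt d.$$
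Take $\mu$ proportional to $|s|$. Since $\phi_\infty(t)\ge t/2$, the perturbation $s/(C\sqrt d)$ is $\infty$-admissible.

For histograms, let $\mathcal X=\{0,e_1,\dots,e_d\}$ with $d\ge2$ and $\|\cdot\|=\|\cdot\|_1/2$. Every matrix feasible for $\mathcal E$ has diagonal entries at least 1, so $\mathcal E\ge d/C$. Also $\ell\le\ell^K$, so $\mathcal G\le\sqrt d$. Apply Propositions 3 and 4. □

## VI. CONCLUSION

We determined, up to polylogarithmic factors, the privacy cost of high-accuracy aggregation in a large crowd with an untrusted platform. The result holds for every finite domain and every norm, and it reduces each worker's type to the single number $\sqrt{v_i}\,\Lambda(g_i)$. An auction that is truthful in expectation in both the cost and the cap attains this cost.

Three questions remain open. Our analysis does not cover coarse accuracy, where the error need not be approximately Gaussian. The reports in Lemma 3 come from a separation argument, and we give no efficient algorithm for them or for $\Lambda$. Finally, the least information rent needed for private caps is not determined.
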